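\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{Halfway between the perceptron and the fruit fly:\\ collapse, a sharp overlap threshold, and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The FlyModel of Shen, Dasgupta and Navlakha differs from the multiclass perceptron in two ways: it never weakens a wrong class, and it learns even when its prediction is right. Both rules converge on data that meet the separation condition of that paper. We show that this guarantee extends to neither of the rules that make only one of the two changes. Our setting has worst-case sparse binary codes, uncapped weights that start at zero, and a class-by-class order that is repeated indefinitely. For each intermediate rule and each $\varepsilon>0$, we construct three separated classes on which accuracy falls below $\varepsilon$ and stays there. For the rule that freezes wrong classes but learns only from mistakes, we find the exact overlap at which this becomes possible. With $N$ examples per class, it converges on all separated data in which any two codes share at most a fraction $1/N$ of their active cells, and for suitable $N$ it can collapse at $(1+\varepsilon)/N$. With no limit on overlap, this rule can simulate any counter machine on three separated classes, so its convergence is undecidable. With two separated classes, all four rules converge.
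\end{abstract}

\section*{Introduction}

A network that meets its classes one at a time tends to lose the earlier ones. The usual remedy is to show the old classes again. Here, we ask whether unlimited rehearsal is enough for the learning rules that lie between the perceptron and a model of the fruit fly, and find that it is not.

Shen, Dasgupta and Navlakha~\cite{SDN} abstracted the fly's olfactory circuit into the FlyModel, which adds the sparse code of each input to the weights of its class and freezes all other weights. They proved that this rule classifies perfectly under a separation condition, and that sufficiently small overlap between codes implies the condition. They also observed that two changes turn the perceptron into the FlyModel, and tested all four combinations. Their experiments favor making both changes, but leave open what the two intermediate rules can guarantee. One of these is simply the FlyModel with updates skipped on correct predictions. This kind of gating has independent appeal as a way to save energy~\cite{Pache}.

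Related theory falls into three groups: 1) convergence theorems for separable data, which cover the perceptron~\cite{Novikoff}, multiclass rules whose negative updates balance their positive update~\cite{CS,Beygelzimer}, and binary classification over recurring tasks~\cite{Evron}; 2) lower bounds on the memory or computation needed for continual learning in general~\cite{Knoblauch,CPP}; and 3) constructions in which learning dynamics carry out a computation. The first group does not cover the intermediate rules, whose updates are unbalanced. The second concerns hard learning problems, whereas ours are solved by class means. The third is closest to our strongest result. Online gradient descent can encode polynomial-space computations~\cite{CRW}, and replicator dynamics in games is Turing complete~\cite{AFP}.

We prove that each of the two changes, made alone, can drive accuracy almost to zero on data that the perceptron and the FlyModel both learn. For the gated FlyModel, we show that the overlap bound in~\cite{SDN} marks the exact limit of guaranteed convergence. Finally, we show that convergence of this rule is undecidable even under the separation condition. To our knowledge, no such result was known for a perceptron-type rule on data promised to be linearly separable.

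\section*{Results}

\subsection*{Four learning rules and problem setup}

A \emph{data set} consists of $k$ classes, numbered $0,\dots,k-1$. Each class is a list of $N$ examples, with repetitions allowed. An example is a vector in $\{0,1\}^m$ with exactly $l$ ones, representing the active Kenyon cells. Silent cells can be added freely to make $l/m$ small.

Class $j$ has a weight vector $w_j$, initially zero. Its \emph{score} on $x$ is $w_j\cdot x$, and the prediction $\hat y$ is the class with the highest score (see Methods for ties). On an example $x$ of class $y$, the four rules of~\cite{SDN} act as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Add $x$ to $w_y$ & Subtract $x$ from $w_{\hat y}$\\
\midrule
v1 (perceptron) & if $\hat y\ne y$ & if $\hat y\ne y$\\
v2 & if $\hat y\ne y$ & never\\
v3 & always & if $\hat y\ne y$\\
v4 (FlyModel) & always & never\\
\bottomrule
\end{tabular}
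\end{center}
As in the pseudocode of~\cite{SDN}, weights are neither capped nor decayed. The learning rate then has no effect on predictions, so we set it to one. A \emph{turn} presents the list of one class in order. A \emph{pass} consists of the turns of classes $0,\dots,k-1$, and passes are repeated forever. A rule \emph{converges} if it makes finitely many mistakes.

\begin{defn}
Let $S_j$ be the sum of the examples of class $j$. A data set is \emph{separated} if $x\cdot S_y>x\cdot S_j$ for every example $x$ of class $y$ and every $j\neq y$. Its \emph{load} is
\[
\lambda=\frac Nl\,\max x\cdot x',
\]
where the maximum is over pairs of examples in different positions of the data set.
\end{defn}

Being separated is the $\gamma$-separation of~\cite[Definition~1]{SDN} for the uniform distributions on the lists. Since dot products are integers, one can take $\gamma=1/N$. In this notation, \cite[Theorem~2]{SDN} says that $\lambda<1$ implies separation.

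\subsection*{Separation suffices for the perceptron, the FlyModel, and two classes}

We first record the cases in which standard arguments give convergence. They show that our constructions are easy learning problems, and that they use as few classes as possible.

\begin{prop}\label{prop:easy}
On a separated data set, v4 converges and classifies all examples correctly at the end of every pass, and v1 makes at most $2kN^2l^2$ mistakes. If $k=2$, then v2 and v3 also converge.
\end{prop}

\begin{proof}
After $t$ passes, v4 has $w_j=tS_j$. During the next pass, the correct class leads by at least $t-Nl$.

For v1 we use the argument of Novikoff~\cite{Novikoff,CS}. Each mistake raises $\sum_j w_j\cdot S_j$ by at least $1$ and $\sum_j\|w_j\|^2$ by at most $2l$. Since $\sum_j\|S_j\|^2\le kN^2l$, Cauchy--Schwarz gives the bound.

If $k=2$, predictions depend only on $w_0-w_1$, and this vector under v2 is half its value under v1. For v3, put $z=x$ on class $0$ and $z=-x$ on class $1$. Then $w_0-w_1=U+V$, where $V$ is its value under v4 and $U$ is the sum of $z$ over past mistakes. Eventually $V\cdot z\ge l$ for every example. From then on, a mistake implies $U\cdot z\le -l$ and lowers $\|U\|^2$ by at least $l$. This can happen only finitely often.
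\end{proof}

\subsection*{Learning only from mistakes has a sharp overlap threshold}

Why should a third class matter? Suppose that two classes keep being confused with each other, and that their examples share a cell. Under v2, both classes raise their weights on this cell. The growth cancels when the two are compared, so it costs them nothing. However, an example of a third class that uses the cell can fall behind faster than its own updates catch up. We call such a cell a \emph{tap}. If each class taps the other two, every confusion is sustained by the others.

We say that a rule \emph{collapses to $\varepsilon$} on a data set if, from some time on, its weights always classify less than a fraction $\varepsilon$ of the examples correctly.

\begin{thm}\label{thm:threshold}
\textup{(a)} On a separated data set with $\lambda\le1$, for any $k$ and any order of presentation, v2 makes at most $l+2$ mistakes on each example. If $\lambda<1$, it makes at most one.

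\textup{(b)} For every $\varepsilon>0$, there is a separated data set with three classes and $\lambda\le1+\varepsilon$ on which v2 collapses to $\varepsilon$.
\end{thm}

\begin{proof}
Call the number of mistakes made so far on an example its \emph{count}. Suppose $x$ has the largest count, $n$. Its own class scores at least $nl$ on it, and every other class scores at most $\lambda nl$. If $\lambda<1$ and $n\ge1$, then $x$ is classified correctly. Hence no count exceeds one.

Now let $\lambda\le1$, and consider the first time a count rises to $l+3$. By the same comparison, just before this mistake some class $y$ has all $N$ of its counts equal to $l+2$. Let $x$ be the last example of that class to have reached $l+2$. Just before it did, all counts in class $y$ were at least $l+1$, and all counts were at most $l+2$. For $j\ne y$ we have $x\cdot S_j\le l$, so at that moment
\[
w_y\cdot x\ \ge\ (l+1)(x\cdot S_j+1)\ >\ (l+2)\,x\cdot S_j\ \ge\ w_j\cdot x .
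\]
Thus $x$ was not a mistake, a contradiction. Part (b) is proved in the Supplement.
\end{proof}

In part (b), v2 skips just one example per class in every pass after the first. These three omissions turn a perfect classifier into one that is eventually wrong on every other example.

\subsection*{Weakening the wrong class can also cause collapse}

Rule v3 performs every update of the FlyModel and adds only a correction against classes that win wrongly. One might expect these corrections to die out as the class sums accumulate. Instead, they too can sustain one another.

\begin{thm}\label{thm:v3}
For every $\varepsilon>0$, there is a separated data set with three classes on which v3 collapses to $\varepsilon$.
\end{thm}

The proof is in the Supplement. In both Theorem~\ref{thm:threshold}(b) and Theorem~\ref{thm:v3}, the class-by-class order is needed for only finitely many passes. After that, the collapse persists even if every later pass is shuffled arbitrarily (Lemma~\ref{lem:lock}).

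\subsection*{Convergence of v2 is undecidable on three separated classes}

Since separation does not guarantee that v2 converges, it is natural to look for a condition that says exactly when it does. We show that no algorithm can test such a condition.

The reason is that taps transmit information in one direction. An example can use them to read how often other examples have been updated, without changing the comparisons that decide those updates. With enough taps, an example is misclassified exactly when a chosen linear function of the past updates is positive. Linear functions suffice to track the state and counters of a machine.

\begin{thm}\label{thm:machine}
From any two-counter machine one can compute, in polynomial time, a separated data set with three classes on which v2 converges if and only if the machine halts. If the machine halts after $t$ steps, then v2 makes at least $12t$ mistakes. In particular, it is undecidable whether v2 converges on a given separated data set with three classes.
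\end{thm}

The proof is in the Supplement. Even a promise of convergence does not yield a usable mistake bound.

\begin{cor}
No computable function of $(N,l,m)$ bounds the number of mistakes of v2 on all separated three-class data sets on which it converges.
\end{cor}

\begin{proof}
A pass without mistakes leaves the weights of v2 unchanged, so no mistakes follow it. Given a computable bound $B$, simulating $B+1$ passes would decide convergence.
\end{proof}

On the same data sets, the perceptron makes at most $6N^2l^2$ mistakes and the FlyModel is perfect after one pass.

\section*{Discussion}

We asked how far the guarantee for the FlyModel extends within the design space of~\cite{SDN}. It holds at two opposite corners and fails at the other two. The perceptron converges because its balanced updates limit the growth of the weights. The FlyModel converges because its updates do not depend on its predictions. Each intermediate rule gives up both properties. For v2, convergence is still guaranteed up to load one, and at no larger load.

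Our results have three limitations. First, the codes are designed adversarially and their separation is small compared with $l$. We do not claim that a random projection of natural data would produce them. Second, undecidability relies on unbounded weights. With learning rate $\beta$ and weights capped at one, our analysis of v2 applies at least through the first $\lfloor1/(\beta N)\rfloor$ passes. Third, Theorem~\ref{thm:machine} concerns exact convergence under a fixed order. Its data sets have large load, and after start-up they produce at most one mistake per turn.

Finally, we have not determined the largest load at which v3 always converges, or whether its convergence is decidable. It would also be useful to know how large the normalized separation $\gamma/l$ must be to rule out collapse for either intermediate rule.

\section*{Methods}

\noindent\textbf{Ties.} Ties go to the class with the largest number. The constructions use only that class $2$ is predicted when all scores are zero, so any fixed priority among classes works after renaming them.\\

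\noindent\textbf{Describing a data set by its cells.} We specify each cell by listing the examples that are active on it, and say that the cell \emph{contains} them. A \emph{private} cell contains a single example, together with any copies of it. Each construction has \emph{core} examples, which make the recurring mistakes, and one \emph{anchor} $a_y$ for each class $y$, which may be repeated in the list.

Each core example has a \emph{type} $(y,r)$, where $y$ is its class and $r\ne y$ is its \emph{rival}. The remaining class is its \emph{bystander}. Its \emph{deficit} is $\Delta(x)=(w_r-w_y)\cdot x$. Each tap is \emph{read} by one core example and \emph{fed} by the other core examples that it contains.\\

\noindent\textbf{Counter machines.} A two-counter machine has finitely many states and two counters, initially zero. A halting state has no transitions. Every other state either has one transition, which may increment a counter, or tests a counter. A test has a \emph{zero transition}, taken if the counter is zero, and a second transition, taken otherwise, that decrements it. Halting is undecidable~\cite{Minsky}. Reduction from this problem is a standard route to undecidability for piecewise affine systems and queues~\cite{Blondel,Gamarnik}.

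By inserting states, we assume that every transition changes the state, and that the start state has a single transition $\tau_0$ and is never re-entered. Let $c_\rho$ be the number of times that transition $\rho$ has been used. For each transition $\sigma$, let $G_\sigma(c)$ be the indicator that the machine is at the source of $\sigma$, minus the value of the tested counter if $\sigma$ is a zero transition.

The indicator of a state is its entries minus its exits, plus one for the start state. A counter is its increments minus its decrements. Therefore
\[
G_\sigma(c)=\one[\sigma=\tau_0]+\sum_\rho g_{\sigma\rho}c_\rho,\qquad g_{\sigma\rho}\in\{-2,\dots,2\}.
\]
Along the run, $G_\sigma(c)$ is an integer and is at most $1$. List the transitions with the zero transitions first. The machine then takes the first $\sigma$ with $G_\sigma(c)=1$, and halts if there is none. Since every step changes the state, consecutive vectors $c,c'$ of the run satisfy
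\begin{equation}\label{eq:guard}
G_\sigma(c)+G_\sigma(c')\le1\quad\text{for every }\sigma.
\end{equation}

\section*{Supplement}

\subsection*{A repeating pattern of updates locks in}

\begin{lem}\label{lem:lock}
Suppose that each example triggers the same update, possibly none, in every pass after the first. Let $Z=(Z_j)$ be the sum of these updates over a pass. Suppose also that all weights in a neighborhood of $Z$ trigger the same updates. Then, after sufficiently many passes, each example would trigger its update if presented at any moment. This remains true if the later passes present the data in arbitrary orders.
\end{lem}

\begin{proof}
As long as the pattern holds, the weights during pass $t+1$ are $tZ+O(1)$, with a bound independent of $t$ and of the order. For large $t$, dividing by $t$ puts them in the given neighborhood. Scaling does not change predictions, so the pattern continues.
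\end{proof}

\subsection*{Proof of Theorem~\ref{thm:threshold}(b)}

\noindent\textbf{Construction.} Let $q\ge12$ be even, let $E=6q(q+1)$, and let $M>E(E+1)$ be a multiple of $q^2$. Each class has one anchor and $q$ core examples, $q/2$ for each rival, so $N=q+1$. The anchor comes first in class $0$ and last in classes $1$ and $2$.

For every $(v_0,v_1,v_2,v_3)\in\{0,\dots,q-1\}^4$, create $M/q^2$ \emph{grid cells}. They contain core example number $v_y$ of each class $y$, and also $a_{v_3}$ if $v_3\le2$. Every example has $qM$ grid cells. Two core examples of one class share none, and neither do two anchors. Every other pair shares exactly $M$.

Add the following \emph{small cells}:
\begin{itemize}
\item For each class, two \emph{markers} containing all its examples.
\item For each core example $x$, with rival $r$ and bystander $o$, five taps read by $x$ and fed by all examples of types $(r,o)$ and $(o,r)$.
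\item For each core example, $q/2-6$ private cells.
\end{itemize}
A core example feeds $5q$ taps, so it has $11q/2+1\le6q$ small cells. Set $l=qM+11q/2+1$, and complete the anchors with private cells. Then
\[
\lambda\le\frac{(q+1)(M+6q)}{qM}.
\]
Taking $q$ and then $M$ large gives $1/(q+1)<\varepsilon$ and $\lambda\le1+\varepsilon$.\\

\noindent\textbf{Separation.} Let $Z_j=S_j-a_j$, and let $x$ have type $(y,r)$. The grid cells and the taps fed by $x$ contribute equally to $x\cdot Z_y$ and $x\cdot Z_r$. The taps it reads, its markers and its private cells give
\begin{equation}\label{eq:gain}
x\cdot(Z_r-Z_y)=5(q/2-1)-2q-(q/2-6)=1.
\end{equation}
For the bystander this difference is smaller, because each tap fed by $x$ contains $q/2$ examples of class $y$ and only one of the bystander. Also $x\cdot a_y=M+2$ and $x\cdot a_j=M$ for $j\ne y$. Hence $x\cdot(S_y-S_j)\ge1$.

Different anchors are disjoint, and
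\begin{equation}\label{eq:anchor}
a_y\cdot Z_y=q(M+2),\qquad a_y\cdot Z_j=qM\quad(j\ne y).
\end{equation}
So the data set is separated.\\

\noindent\textbf{Dynamics.} In the first turn, $a_0$ is a mistake and the rest of class $0$ is then classified correctly. Group the later turns into \emph{rounds}, with classes in the order $1,2,0$. We claim that in round $t=0,1,\dots$, every core count rises from $t$ to $t+1$ and no anchor is a mistake. Assume this up to the current example.

Let that example be a core example $x$. On its grid cells, the wrong classes lead the correct class by $M$ and $0$ if $x$ is in class $1$, by $M$ and $qM$ if it is in class $2$, and by $qM-M$ each if it is in class $0$. Thus both leads are nonnegative, and one is at least $M$.

Each small cell contains at most $q+1$ examples of any class. By \eqref{eq:gain}, the rival therefore leads by at least $t-E$ on the small cells. The correct class scores at most $(t+1)E$ on them. If $t>E$, the rival beats the correct class. If $t\le E$, the class whose grid lead is at least $M$ does. Either way, $x$ is a mistake.

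When $a_1$ or $a_2$ is presented, its class scores $q(t+1)(M+2)$. When $a_0$ is presented, its class scores $l+qt(M+2)$. Both values exceed $q(t+1)M$, which bounds the other scores. This proves the claim.

By \eqref{eq:gain} and \eqref{eq:anchor}, Lemma~\ref{lem:lock} applies. Eventually only the anchors are classified correctly, and the accuracy is $1/(q+1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:v3}}

\noindent\textbf{Construction.} Fix $q\ge3$ with $3/(2q+3)<\varepsilon$, and let $P$ be sufficiently large in terms of $q$. There are $q$ core examples of each type. Match those of type $(y,r)$ with those of type $(r,y)$. In each pair, the example in the lower-numbered class is the \emph{leader} and the other is the \emph{follower}. Each class lists three copies of its anchor and then its $2q$ core examples. The cells are:
\begin{itemize}
\item For each matched pair, $P$ \emph{bonds} containing just that pair.
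\item For each pair of classes $\{y,r\}$, $3q$ \emph{links} containing $a_y$, $a_r$, and all examples of types $(y,r)$ and $(r,y)$.
\item For each core example $x$, of type $(y,r)$ and with bystander $o$, one tap containing $x$, $a_r$, and all examples of types $(y,o)$ and $(o,y)$.
\end{itemize}
Core examples have $l=P+5q+1$ cells. Each anchor lies in $8q$ links and taps, and is completed with private cells.

Let $Z$ be the change in the weights over a pass in which all anchors are classified correctly and each core example is assigned to its rival. For $x$ of type $(y,r)$ with bystander $o$, the entries of $S$ and $Z$ on its cells are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Cells of $x$ & Number & $(S_y,S_r,S_o)$ & $(Z_y,Z_r,Z_o)$\\
\midrule
bonds & $P$ & $(1,1,0)$ & $(0,0,0)$\\
links & $3q$ & $(q+3,q+3,0)$ & $(3,3,0)$\\
the tap read by $x$ & $1$ & $(q+1,3,q)$ & $(1,2,0)$\\
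taps read by type $(y,o)$ & $q$ & $(q+1,q,3)$ & $(1,0,2)$\\
taps read by type $(r,o)$ & $q$ & $(q,q+1,3)$ & $(0,1,2)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Separation.} The table gives $x\cdot(S_y-S_r)=q-2>0$ and $x\cdot S_o=7q<x\cdot S_y$. For anchors, $a_y\cdot S_y\ge3l$ and $a_y\cdot S_j\le8q(q+3)$ for $j\ne y$. So the data set is separated for large $P$.\\

\noindent\textbf{Dynamics.} During pass $t+1$, all weights on links and taps are $O_q(t+1)$, independently of $P$. Once an anchor has been presented, its class has weight at least $\max(1,3t)$ on each of its $l-8q$ private cells, and the other classes have weight at most zero. For large $P$, an anchor can therefore be a mistake only at its very first presentation.

In the first pass, the first copy of $a_0$ weakens class $2$. The core examples of class $0$ are then classified correctly, because only class $0$ has a positive score on them. A leader in class $1$ has type $(1,2)$. Class $1$ has not been weakened when this leader arrives, so it scores at least $9q$, from the links. Class $0$ scores at most $7q$, and class $2$ scores at most $0$. Thus all leaders are classified correctly in the first pass.

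When a follower arrives in the first pass, its rival has weight $1$ on its bonds and the other classes have weight $0$. For large $P$, the rival is predicted. The update moves this unit of weight to the class of the follower, which is the rival of the leader.

We claim that in every later pass each core example is assigned to its rival. Assume this up to the presentation of $x$ in pass $t+1$. Each such mistake moves the unit of weight across the bonds, so the bonds of $x$ contribute $P$ to its rival and $0$ to the other classes. By the table, the remaining cells contribute
\[
t\,(10q+1,\ 10q+2,\ 4q)+O_q(1)
\]
to the scores of $(y,r,o)$. The error term accounts for the first pass and the current partial pass, and is bounded independently of $t$ and $P$. For large $P$ the rival wins for every $t$, which proves the claim.

Under the weights $Z$, the rival is the unique winner on each core example. The correct class is the unique winner on each anchor, with score at least $3(l-8q)$ against at most $24q$. By Lemma~\ref{lem:lock}, the accuracy is eventually $3/(2q+3)$ at all times. \qed

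\subsection*{Proof of Theorem~\ref{thm:machine}}

Let the machine have $h$ transitions, and put
\[
A=8h+24,\qquad H=24hA,\qquad L=2H+1,\qquad l=9H.
\]

\noindent\textbf{Core examples.} Each transition $\sigma$ has twelve core examples $x_{\sigma,0},\dots,x_{\sigma,11}$, where $x_{\sigma,i}$ has class $i\bmod3$. One use of $\sigma$ will correspond to mistakes on these examples in twelve consecutive turns.

They form six pairs, with indices $(0,1),(2,3),\dots,(10,11)$. The even member of a pair is its \emph{leader} and the odd member is its \emph{follower}. The rival of each is the class of the other. Thus leaders have types $(y,y+1)$ and followers have types $(y,y-1)$, modulo $3$, and each type occurs twice per transition. Exactly two pairs of $\sigma$ have no member in class $y$. Write $Q(\sigma,y)$ for their four examples.

The cells are:
\begin{itemize}
\item For each class, two \emph{markers} containing its anchor and all its core examples.
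\item For each pair of classes $\{y,r\}$, $L$ \emph{links} containing $a_y$, $a_r$, and all examples of types $(y,r)$ and $(r,y)$.
\item For each $x=x_{\sigma,i}$ of class $y$ and each transition $\rho$,
\[
4+2g_{\sigma\rho}\one[i=0]+A\,\one[\rho=\sigma]
\]
taps, read by $x$ and fed by $Q(\rho,y)$.
\item For each core example, enough private cells that these and the taps it reads number $2A$ in total. There are at least $A-8h=24$ of them.
\item For each pair, enough \emph{bonds}, containing just that pair, to give both members $l$ cells.
\end{itemize}
There are at most $12h\cdot2A=H$ taps in all. The members of a pair feed the same taps, so they have equally many cells other than bonds. This number is at most $2+L+2A+H\le4H$. Hence the last item is well defined, and each pair has at least $5H$ bonds. Complete the anchors with private cells.\\

\noindent\textbf{Auxiliary examples.} Give $x=x_{\sigma,i}$ the threshold
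\[
\theta_x=\begin{cases}
3&i=0,\\
A/2&i=2,4,6,\\
3A/2&i=8,10,\\
4H&i\text{ odd}.
\end{cases}
\]
Select one private cell of $x$, and create $\theta_x-2$ \emph{loaders} in the class of $x$. Each loader is active on the selected cell and on its own block of $l-1$ new cells. Each loader has a \emph{decoy}, active on that block and on one more new cell. The decoy is in class $1$ if the loader is in class $0$, and in class $0$ otherwise. Finally, one \emph{starter} in class $1$ is active on four other private cells of $x_{\tau_0,0}$ and on $l-4$ new cells. We continue to call the borrowed cells private.

Let $C$ be the total number of core and auxiliary examples, and set $N=2Cl$. Each class lists copies of its anchor, then its auxiliary examples, and then its core examples in the order of the transition list. The number of anchor copies makes the length $N$. The construction takes time polynomial in $h$.\\

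\noindent\textbf{Separation.} A core example or anchor $x$ of class $y$ shares at least $L+2$ cells with $a_y$ and at most $L$ with any other anchor. Hence, for $j\ne y$,
\[
x\cdot(S_y-S_j)\ge(N-C)(L+2)-NL-Cl\ge2N-2Cl>0.
\]
An auxiliary example has $x\cdot S_y\ge l$ and $x\cdot S_j\le l-1$. So the data set is separated.\\

\noindent\textbf{Configurations.} Let $c$ occur in the run of the machine, let $\tau$ be the next transition, and let $0\le p\le11$. The core is in \emph{configuration} $(c,p)$ if the count of each $x_{\rho,j}$ is
\[
c_\rho+\one[\rho=\tau\text{ and }j<p].
\]
If the machine has halted at $c$, we allow only $p=0$, and all terms involving $\tau$ are zero. In a configuration, the two members of every pair have equal counts, except that one leader is ahead by one when $p$ is odd. We show by induction that the core is always in a configuration.\\

\noindent\textbf{Start-up.} While the core is in a configuration, no anchor or auxiliary example is a mistake twice, counting all copies of an anchor as one example. To see this, consider the first repeated mistake.
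\begin{itemize}
\item On an anchor $a_y$, a wrong class $r$ leads by at most $1$ on each of the $L$ links of $\{y,r\}$. It trails by at least $1$ on each of the other $l-L>L$ cells.
\item On a loader or decoy, the correct class scores at least $l$ and the others score at most $l-1$.
\item On the starter, the correct class scores $l$ and the others score at most $4$, since $\tau_0$ is used only once.
\end{itemize}
In each case the example is classified correctly, a contradiction.

Each anchor, each decoy and the starter is a mistake when first presented. Indeed, its own class scores zero, which forces a mistake in classes $0$ and $1$, and on $a_2$ class $0$ has a positive score. No core example is a mistake in the first pass. Its own class scores at least $L+2$, and each other class scores at most $L$. Here we use that the starter comes after the turn of class $0$.

Before a loader is updated, its own class scores at most $4H<l-1$ on it, as long as no core example has been updated. So it is a mistake at the latest when it is first presented after its decoy. This happens in the first pass for classes $1$ and $2$, and before the core examples of the second pass for class $0$.

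Thus, when those core examples are reached, every anchor and auxiliary example has count exactly one, and the core is in configuration $(0,0)$. From now on we need to consider only the core.\\

\noindent\textbf{The bystander never wins.} Consider configuration $(c,p)$, and let $t=\sum_\rho c_\rho$. Among the cells of a core example, the bystander has weight only on taps. Each tap contains at most two examples of a class, so the bystander scores at most $2H(t+1)$. The correct class scores at least $L(2t+1)$ from the links, which is more. A core example is therefore misclassified if its deficit is positive, and classified correctly if its deficit is negative.\\

\noindent\textbf{The deficit.} Fix $x=x_{\sigma,i}$, of type $(y,r)$ and with count $n_x$. Let $T_y$ be the total count of the core examples of class $y$. Let $F_\rho$ be the total count of the two members of $Q(\rho,y)$ that lie in class $r$. The contributions to $\Delta(x)$ are as follows.
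\begin{itemize}
\item The markers contribute $-2(T_y+1)$.
\item The updates of $x$ on the taps it reads and on its private cells contribute $-2An_x$.
\item The examples that feed those taps contribute $F_\rho$ for each tap fed by $Q(\rho,y)$.
\item The loaders contribute $-(\theta_x-2)$, and the starter contributes $4$ if $x=x_{\tau_0,0}$.
\item The links, the bonds and the taps fed by $x$ contribute an amount that we call $I$.
\end{itemize}
Adding these gives
\begin{equation}\label{eq:deficit}
\Delta(x)=Af+J+I-\theta_x+\one[i=0]\Big(4\cdot\one[\sigma=\tau_0]+2\sum_\rho g_{\sigma\rho}F_\rho\Big),
\end{equation}
where $f=F_\sigma-2n_x$ and $J=4\sum_\rho F_\rho-2T_y$.

We have $F_\rho=2c_\rho+u\,\one[\rho=\tau]$ and $T_y=4t+v$, where $u\in\{0,1,2\}$ and $v\in\{0,\dots,4\}$ count the relevant examples of $\tau$ with index below $p$. Consequently
\[
f=\one[\sigma=\tau]\,(u-2\cdot\one[i<p])\in[-2,2],\qquad J=4u-2v\in[-8,8].
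\]
If $x$ is a leader, the indices counted by $u$ are $i-2$ and $i+4$ modulo $12$.

On each cell counted in $I$, the anchors cancel, and the core examples of classes $y$ and $r$ occur in complete pairs. The member of each such pair in class $y$ has the same type as $x$. So $I=0$ when $p$ is even, and $I\le0$ whenever $x$ is a leader. If $x$ is a follower, then $I\ge5H$ when its own leader is ahead, and $0\le I\le L+H$ otherwise.\\

\noindent\textbf{One turn.} We now determine the sign of \eqref{eq:deficit} for the examples of class $p\bmod3$, that is, for $i\equiv p\pmod3$.

\emph{Followers.} If $x=x_{\tau,p}$, then $\Delta(x)\ge5H-2A-8-4H>0$. Otherwise $\Delta(x)\le L+H+2A+8-4H<0$.

\emph{Leaders with $i\ne0$.} If $\sigma\ne\tau$, then $f=0$. If $\sigma=\tau$, the values of $f$ are these:
\begin{center}
\begin{tabular}{cccc}
\toprule
$i$ & Values of $p$ & Corresponding values of $f$ & $\theta_x/A$\\
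\midrule
$2$ & $2,5,8,11$ & $1,-1,0,0$ & $1/2$\\
$4$ & $1,4,7,10$ & $0,1,-1,0$ & $1/2$\\
$6$ & $0,3,6,9$ & $0,0,1,-1$ & $1/2$\\
$8$ & $2,5,8,11$ & $1,1,2,0$ & $3/2$\\
$10$ & $1,4,7,10$ & $0,1,1,2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
If $x=x_{\tau,p}$, then $I=0$ and $\Delta(x)\ge A/2-8>0$. In every other case, $\Delta(x)\le8-A/2<0$.

\emph{Leaders with $i=0$.} For $p=0,3,6,9$, the pairs $(u,v)$ are $(0,0),(0,1),(1,2),(1,3)$. In all four cases $f$, $J$ and $I$ are at most zero. The last term of \eqref{eq:deficit} equals $4G_\sigma(c)$ if $u=0$. If $u=1$, it equals $2G_\sigma(c)+2G_\sigma(c')$, where $c'$ follows $c$ in the run, and this is at most $2$ by \eqref{eq:guard}. So $\Delta(x)\le4-2-3<0$ for $p=3$, and $\Delta(x)\le2-3<0$ for $p=6,9$. For $p=0$,
\[
\Delta(x_{\sigma,0})=4G_\sigma(c)-3,
\]
which is $1$ if $G_\sigma(c)=1$ and is negative otherwise.

During a turn only the presented class gains weight, so its correctly classified examples remain so. For $p\ne0$, the only mistake in the turn is therefore $x_{\tau,p}$. For $p=0$, if the machine has not halted, the first example with positive deficit is $x_{\tau,0}$, by the order of the transition list. Its update lowers every other core deficit in class $0$ by at least $2$, through the markers. Again there is exactly one mistake.

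The turn thus leads from $(c,p)$ to $(c,p+1)$, or to $(c',0)$ if $p=11$. In both cases the next turn belongs to the class required by the new configuration. This completes the induction.\\

\noindent\textbf{Conclusion.} Each machine step causes exactly twelve core mistakes. If the machine runs forever, v2 does not converge. If it halts at $c$, then v2 reaches configuration $(c,0)$. There $f=J=I=0$ for the core examples of all three classes, and every $G_\sigma(c)$ is at most $0$. By \eqref{eq:deficit} all deficits are negative, so no further mistakes occur. \qed

\begin{thebibliography}{99}

\bibitem{SDN} Y.~Shen, S.~Dasgupta and S.~Navlakha. Algorithmic insights on continual learning from fruit flies. arXiv:2107.07617, 2021.

\bibitem{Pache} A.~Pache and M.~C.~W.~van Rossum. Mistake gating leads to energy and memory efficient continual learning. arXiv:2604.14336, 2026.

\bibitem{Novikoff} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

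\bibitem{CS} K.~Crammer and Y.~Singer. Ultraconservative online algorithms for multiclass problems. \emph{Journal of Machine Learning Research} 3, 2003.

\bibitem{Beygelzimer} A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, et al. Bandit multiclass linear classification: efficient algorithms for the separable case. arXiv:1902.02244, 2019.

\bibitem{Evron} I.~Evron, E.~Moroshko, G.~Buzaglo, et al. Continual learning in linear classification on separable data. \emph{ICML}, 2023.

\bibitem{Knoblauch} J.~Knoblauch, H.~Husain and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. \emph{ICML}, 2020.

\bibitem{CPP} X.~Chen, C.~Papadimitriou and B.~Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.

\bibitem{CRW} V.~Chatziafratis, T.~Roughgarden and J.~R.~Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.

\bibitem{AFP} G.~P.~Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. \emph{ACM Conference on Economics and Computation}, 2023.

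\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Blondel} V.~D.~Blondel, O.~Bournez, P.~Koiran, et al. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science} 255, 2001.

\bibitem{Gamarnik} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research} 27, 2002.

\end{thebibliography}
\end{document}
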